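# A Formal Account of Weight Decay and Length Generalization in Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks trained on short strings sometimes remain correct on arbitrarily long ones. Whether a norm penalty can guarantee this has been unclear, since a bound on the norm limits neither the number of neurons nor the precision of their weights. We answer this question for Elman networks of unrestricted width with real weights, trained to withstand hidden perturbations of any fixed positive size. Minimizing the squared weight norm identifies a language in the limit exactly when the language is regular. For a language with $q$ states, training length $q^{O(\log q)}$ guarantees correctness at every length, and length $q^{O(1)}$ suffices to extract a correct automaton. Behind these results is a characterization of what weight decay measures: the least squared norm that fits any labeled set of strings is, up to constant factors, the logarithm of the size of its smallest consistent automaton. We also show that the quasipolynomial training length cannot be improved if the norm is minimized only up to a constant factor.

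## 1 Introduction

A sequence model *length-generalizes* when it remains correct on inputs longer than its training examples. For simple recurrent networks, experiments show a fairly consistent pattern: they tend to generalize on regular languages and fail on others (Delétang et al., 2023). On parity, finite training data can even lead to correctness at unbounded lengths (van Rossem & Saxe, 2025). It is much less clear what selects these solutions. Weight decay is a natural candidate, but Lan et al. (2024) found that a correct network for $a^nb^n$ is not an optimum of the norm-regularized objective, and argued for penalizing description length instead.

Existing guarantees leave two gaps. First, guarantees for idealized learners of formal languages use complexity measures that count states, program size, or bits of precision (Chen et al., 2025; Huang et al., 2025). Weight decay counts none of these. Second, a fixed noise-tolerant network is known to be a finite automaton (Casey, 1996; Maass & Orponen, 1998), but the bounds on its number of states are at least exponential in its width. They give no control over a learner that may add neurons as the training strings get longer.

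We close both gaps. Our learner fits the target on all strings up to length $n$, subject to small perturbations of each neuron, and minimizes the sum of the squared weights. Width and precision are unrestricted, and the dynamics need not be contractive.

**Theorem 1 (Informal Version of Theorems 5 and 7).** *The least squared norm of a network recognizing a language with $q$ states is $\Theta(\log q)$. Every minimum-norm network fitted to that language up to length $q^{O(\log q)}$ is correct at all lengths. No nonregular language is identified in this way.*

The norm is far smaller than the roughly $q\log q$ bits needed to describe an automaton. A wide network can store its transition table at constant cost, and pays only for the information it carries from one step to the next. We prove that this payment is unavoidable, which is why minimizing the norm approximately minimizes the number of states.

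## 2 Model of Recurrent Networks

**Parameterization.** Fix a finite alphabet $\Sigma$ and a start symbol $\$\notin\Sigma$. A network $N$ of width $d$ has a recurrent matrix $W\in\mathbb R^{d\times d}$, input vectors $u_x\in\mathbb R^d$ for $x\in\Sigma\cup\{\$\}$, and an output vector $v\in\mathbb R^d$. Biases are absorbed into the input vectors. We write $W_i$ for row $i$ of $W$.

The activation $\sigma:\mathbb R\to[-1,1]$ is any $1$-Lipschitz function with
$$\sigma(0)=0,\qquad |\sigma(z)-\operatorname{sign}z|\le 1/|z|\quad(z\ne0).$$
Examples are $\tanh$, softsign, and hard tanh, which clips its argument to $[-1,1]$.

**Computation of States and Outputs.** On a word $w=x_1\cdots x_n$, set $x_0=\$$ and $h_{-1}=0$. A *run* with perturbations $\xi_0,\dots,\xi_n$ is
$$a_t=Wh_{t-1}+u_{x_t}+\xi_t,\qquad h_t=\sigma(a_t).$$
Its output is $v^\top h_n$, and it accepts if the output is positive.

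**Definition 2 (Perturbations).** Fix $\varepsilon\in(0,1]$. A run is an *$\varepsilon$-run* if $\|\xi_t\|_\infty\le\varepsilon$ for all $t$. It is *clean* if $\|\xi_t\|_2\le\varepsilon/8$ for all $t$, and *exact* if all $\xi_t$ vanish.

Training uses $\varepsilon$-runs. Testing uses clean runs, which include the exact run and runs with small rounding errors. Throughout, $c$, $C$, and the constants in $O(\cdot)$ depend only on $|\Sigma|$, except in informal statements, where $\varepsilon$ is also fixed. Logarithms are to base two.

## 3 Theoretical Framework

### 3.1 Definition of Inference Procedure

A *task* is a map $f:S\to\{-1,1\}$ on a nonempty, possibly infinite set $S\subseteq\Sigma^*$. A language is a task with $S=\Sigma^*$. Let $q(f)$ be the least number of states of a deterministic finite automaton consistent with $f$, or $\infty$ if there is none.

A network *fits* $f$ if $f(w)\,v^\top h_{|w|}\ge1$ for every $w\in S$ and every $\varepsilon$-run on $w$.

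**Definition 3 (Regularizer).** The *cost* of a network is
$$\mathcal R(N)=\|W\|_F^2+\sum_{x\in\Sigma\cup\{\$\}}\|u_x\|_2^2+\|v\|_2^2.$$
We write $\mathcal R^*(f)$ for the infimum of the cost over networks of all widths that fit $f$.

**Definition 4 (Inference Procedure).** Given a language $L$ and a length $n$, choose any network $N_n$ of minimum cost among those fitting $L$ on the words of length at most $n$.

Such a minimizer always exists, by Proposition 8 and Lemma 12. The procedure is given no bound on the size of the target.

### 3.2 Main Result: Identification in the Limit

**Theorem 5 (Length Generalization from Weight Decay).** *For a language $L$, the following are equivalent:*

1. *$L$ is regular.*
2. *$\sup_n\mathcal R(N_n)<\infty$.*
3. *There is $n_0$ such that, for all $n\ge n_0$, every choice of $N_n$ classifies every word correctly in every clean run.*

*If $q=q(L)<\infty$, one can take*
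$$n_0\le(2q)^{C\varepsilon^{-2}\log(2q)}.$$
*Already for $n\ge(2q)^{C/\varepsilon^2}$, the automaton extracted from $N_n$ by Proposition 9 recognizes $L$.*

The proof is in Appendix B.4. The target can be fitted at cost $O(\log 2q)$, so no minimizer costs more. Neurons with very small incoming weights can be silenced by perturbations, so a minimizer does not use them. This leaves polynomially many neurons. The next result then replaces any mistake on a long word with a mistake on a training word.

**Proposition 6 (Shortening Runs).** *Let $N$ have width $d\ge1$, put $\bar R=1+\mathcal R(N)$, and let $\mathcal A$ be an automaton with $q$ states. For every clean run on a word $w$, there are a word $w'$ and an $\varepsilon$-run on $w'$ with the same final hidden state, such that $w$ and $w'$ reach the same state of $\mathcal A$ and*
$$|w'|\le q\,(2d\bar R/\varepsilon)^{C\bar R}.$$

The proof is in Appendix B.3. The proposition applies to any network, however it was trained, and at fixed cost its bound is polynomial in the width.

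## 4 What Does Weight Decay Measure?

**Theorem 7 (Norm and Number of States).** *For every task $f$,*
$$c\,\varepsilon^2\log(2q(f))\ \le\ \mathcal R^*(f)\ \le\ C\log(2q(f)).$$

In particular, $\mathcal R^*(f)$ is infinite if no finite automaton is consistent with $f$. We discuss the two inequalities in turn.

### 4.1 Simple Example: Delay Line

Replace a neuron by $m$ copies, and let other neurons read their average. If each of $m'$ copies of a target neuron reads this average with weight $\alpha$, the connection costs
$$m'm(\alpha/m)^2=\alpha^2\,\frac{m'}{m}.\tag{1}$$
Now store the last $K$ inputs in a delay line whose populations grow by a constant factor at each stage. The line costs $O(K)$, and an input of age $i$ is held by $2^{\Omega(i)}$ neurons. By (1), old inputs are exponentially cheap to read. They can therefore address an exponentially large table at little further cost.

### 4.2 From Automata to Networks

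**Proposition 8.** *Every language recognized by an automaton with $q$ states is fitted by a network of cost $O(\log 2q)$ and width $(2q)^{O(1)}$. Its output lies in $[-3,3]$ in every $\varepsilon$-run.*

The proof is in Appendix C. We write the automaton's state into a delay line, one bit per step. The main difficulty is that the network must answer immediately, while recent inputs are still expensive to read. We therefore perform the table lookup in stages, with each stage preparing answers for all possible values of the more recent inputs.

### 4.3 From Networks to Automata

**Proposition 9.** *For every network $N$ and every $\varepsilon\in(0,1]$, there is an automaton with at most $2^{C(1+\mathcal R(N)/\varepsilon^2)}$ states that agrees, on each word, with some $\varepsilon$-run of $N$ on that word.*

The proof is in Appendix B.2. Rounding every neuron would give a bound exponential in the width. Instead, we use perturbations to steer the state into a small set over several steps, halving the scale of the approximation at each step. A row of $W$ matters mainly at one scale, so its squared norm is charged only once, up to a constant factor.

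Theorem 7 also covers finite samples, which gives a statistical guarantee independent of string length and network width.

**Corollary 10.** *Let $q=q(L)<\infty$ and $\alpha,\beta\in(0,1)$. Draw at least $\alpha^{-1}\big((2q)^{C/\varepsilon^2}+\log(1/\beta)\big)$ independent words from any distribution, labeled by $L$. With probability at least $1-\beta$, the automaton extracted from any minimum-cost network fitting the sample has error at most $\alpha$.*

### 4.4 Limitations: Quasipolynomial Training Length

By Proposition 6, training length $q^{O(\log q)}$ suffices for every network of cost $O(\log q)$ and polynomial width. For this class of networks, the order of the exponent is optimal.

**Theorem 11.** *Let $\sigma$ be hard tanh and let $q=q(L)<\infty$. There is a network of cost $O(\log 2q)$ and width $(2q)^{O(1)}$ that fits $L$ up to length $(2q)^{\log 2q}$, but whose exact run misclassifies a longer word.*

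The proof is in Appendix D. By Theorem 7, the cost of this network is within a factor $O(\varepsilon^{-2})$ of $\mathcal R^*(L)$.

## 5 Discussion

**Expressiveness of Recurrent Networks.** Simulations of automata have mostly been measured by neuron count. Over a binary alphabet, $\Theta(\sqrt q)$ threshold neurons are necessary and sufficient in the worst case (Indyk, 1995; Horne & Hush, 1996). Carrasco et al. (2000) give stable encodings in sigmoid networks, and Nowak et al. (2026) study how expressiveness depends on the arithmetic model. The closest predecessors of Proposition 9 are the regularity theorems of Casey (1996) and Maass & Orponen (1998). Proposition 9 replaces their dependence on dimension by a dependence on the norm alone, and Proposition 8 shows that this dependence has the right order. Fathollah Pour & Ashtiani (2023) show that noise reduces sample complexity, with bounds that depend on the number of weights and the sequence length.

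**Length Generalization.** Huang et al. (2025) formalize length generalization as identification in the limit by a regularized learner, as in Definition 4. They prove such a guarantee for transformers of unrestricted width, with a regularizer that includes precision and with no bound on the training length. Chen et al. (2025) show that length $2q-2$ suffices when the learner directly minimizes the number of states. For transformers, Yang et al. (2026) rule out computable bounds in general, while they and Henry et al. (2026) give bounds at fixed precision. Results for recurrent networks concern linear systems (Cohen-Karlik et al., 2023) or real-valued teachers of the same architecture (Ahuja & Mansouri, 2024). To our knowledge, Theorem 5 is the first guarantee covering all regular languages for nonlinear networks regularized by the weight norm alone.

**Proof Techniques.** Replicating neurons is familiar from norm-based capacity control (Neyshabur et al., 2015), and Jacot (2023) uses gradual amplification to reduce the cost of deep feedforward networks. Spelling a state over logarithmically many positions is due to Crespi Reghizzi & San Pietro (2012). Lemma 13 is the standard Gaussian argument for the dual Sudakov inequality (Ledoux & Talagrand, 1991). The covering recursion in Proposition 6 follows dimension estimates for attractors (Douady & Oesterlé, 1980), and the steering in Proposition 9 resembles zooming quantizers in control (Brockett & Liberzon, 2000).

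**Limitations.** We study global minimizers, and make no claim that gradient descent finds them. Theorem 5 uses all words up to the training length and worst-case perturbations. It does not cover $\varepsilon=0$ or gated architectures, and its constants are large. Theorem 11 concerns approximate minimizers, so polynomial training length may still suffice for exact ones.

## 6 Conclusion

For recurrent networks that tolerate small perturbations, the least squared weight norm is proportional, up to constants, to the number of bits of memory that a task requires. Minimizing this norm identifies exactly the regular languages, from an explicit training length and without restrictions on width or precision.

## References

- K. Ahuja and A. Mansouri. On provable length and compositional generalization. arXiv, 2024.
- R. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Automatic Control*, 2000.
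- R. Carrasco, M. Forcada, M. Valdés-Muñoz, and R. Ñeco. Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units. *Neural Computation*, 2000.
- M. Casey. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation*, 1996.
- T. Chen, T. Ma, and Z. Li. Non-asymptotic length generalization. *ICML*, 2025.
- E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen, and A. Globerson. Learning low dimensional state spaces with overparameterized recurrent neural nets. *ICLR*, 2023.
- S. Crespi Reghizzi and P. San Pietro. From regular to strictly locally testable languages. *Int. J. Foundations of Computer Science*, 2012.
- G. Delétang et al. Neural networks and the Chomsky hierarchy. *ICLR*, 2023.
- A. Douady and J. Oesterlé. Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris*, 1980.
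- A. Fathollah Pour and H. Ashtiani. On the role of noise in the sample complexity of learning recurrent neural networks: Exponential gaps for long sequences. *NeurIPS*, 2023.
- M. Henry, M. Rizvi-Martel, and M. Hahn. Quantitative generalization bounds for multi-layer transformers: A few long strings can beat many short ones. arXiv:2610.35715, 2026.
- B. Horne and D. Hush. Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks*, 1996.
- X. Huang, A. Yang, S. Bhattamishra, Y. Sarrof, A. Krebs, H. Zhou, P. Nakkiran, and M. Hahn. A formal framework for understanding length generalization in transformers. *ICLR*, 2025.
- P. Indyk. Optimal simulation of automata by neural nets. *STACS*, 1995.
- A. Jacot. Implicit bias of large depth networks: A notion of rank for nonlinear functions. *ICLR*, 2023.
- N. Lan, E. Chemla, and R. Katzir. Bridging the empirical-theoretical gap in neural network formal language learning using minimum description length. *ACL*, 2024.
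- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 1998.
- B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- F. Nowak, R. Cotterell, and R. Boumasmoud. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765, 2026.
- L. van Rossem and A. Saxe. Algorithm development in neural networks: Insights from the streaming parity task. *ICML*, 2025.
- A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang, and A. W. Lin. Length generalization bounds for transformers. arXiv:2603.02238, 2026.

## Appendix A: FAQ

**(1) Why are perturbations needed during training?** Without them, no bound like Proposition 6 can hold. A hard tanh neuron with self-weight $1$ and a tiny constant input is a clock of cost about $1$. It can wait arbitrarily long before changing the output. Perturbations advance such a clock and expose it on short words.

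**(2) Does the guarantee hold when weight decay is a penalty term?** Yes. Let $L$ be regular. Minimize the largest hinge loss over training words and $\varepsilon$-runs, plus $\lambda\mathcal R(N)$, where $0<\lambda\le1/(2\mathcal R^*(L))$. Comparison with a minimum-cost network fitting $L$ shows that a minimizer has cost at most $\mathcal R^*(L)$ and margin at least $1/2$. Pruning (Lemma 12) cannot increase the loss, so the proof of 1 ⇒ 3 in Theorem 5 applies unchanged.

## Appendix B: Proofs about the Inference Procedure

### B.1 Preliminaries

**Lemma 12 (Pruning).** *Every network $N$ has a subnetwork $N'$ of width less than $e^{\mathcal R(N)/\varepsilon^2}$ such that each $\varepsilon$-run of $N'$, with its states padded by zeros, is an $\varepsilon$-run of $N$. If $N$ fits a task $f$, then $N'$ fits $f$ and $\mathcal R(N)>\varepsilon^2$. In that case $\mathcal R^*(f)$ is attained, and pruning a minimizer deletes only parameters equal to zero.*

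*Proof.* Put $r_i^2=\|W_i\|_2^2+\sum_xu_{x,i}^2$, and order the neurons so that $r_1\ge\dots\ge r_d$. Let $k\ge0$ be least such that $k=d$ or $(k+1)r_{k+1}^2\le\varepsilon^2$. Then $r_i^2>\varepsilon^2/i$ for $i\le k$, so
$$\mathcal R(N)\ge\varepsilon^2\sum_{i\le k}\frac1i\ge\varepsilon^2\ln(k+1).$$
Keep the first $k$ neurons. If $h\in[-1,1]^d$ is supported on them, then for $i>k$, Cauchy–Schwarz gives
$$|W_ih+u_{x,i}|\le r_i\sqrt{k+1}\le\varepsilon.$$
The perturbation of neuron $i$ can cancel this quantity, keeping its output at $\sigma(0)=0$. This proves the claim about runs.

If $N$ fits $f$, it follows that $N'$ does too. A network of width zero outputs zero, so $k\ge1$ and $\mathcal R(N)\ge r_1^2>\varepsilon^2$.

To minimize the cost, it now suffices to consider networks of bounded cost and bounded width. Fitting is a closed condition, since each word and perturbation sequence imposes a closed constraint. Compactness gives a minimizer. Deleting a nonzero parameter from it would lower its cost. ∎

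**Lemma 13 (Gaussian Covering).** *Let $g$ be a standard Gaussian vector in $\mathbb R^d$, let $\tau>0$, and let $B=-B$ be a Borel set with $\Pr(\tau g\in B)\ge1/2$. Every Euclidean ball of radius $r$ is covered by at most $2e^{r^2/(2\tau^2)}$ translates of $B+B$.*

*Proof.* We may center the ball at zero. For $\|z\|_2\le r$, the symmetry of $B$ gives
$$\Pr(\tau g\in z+B)=e^{-\|z\|_2^2/(2\tau^2)}\,\mathbb E\big[\mathbf 1_B(\tau g)\cosh(z^\top g/\tau)\big]\ge\tfrac12e^{-r^2/(2\tau^2)}.$$
Take a maximal family of disjoint translates $z+B$ with centers in the ball. It has at most $2e^{r^2/(2\tau^2)}$ members. For any $y$ in the ball, $y+B$ meets some member $z+B$, so $y\in z+B+B$. ∎

### B.2 Proof of Proposition 9

Write $R=\mathcal R(N)$ and $\rho=1+R/\varepsilon^2$. By Lemma 12, we may pass to a subnetwork of width $d\le e^{\rho}$. If $d=0$, one state suffices, so assume $d\ge1$.

**A budget over scales.** For $z\in\mathbb R^d$ and $j\in\mathbb Z$, define
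$$\nu(z)=\#\{i:|W_iz|>\varepsilon/2\},\qquad \Phi_j=\mathbb E\,\nu(2^jg).$$
For every $y\ge0$, we have $\sum_{j:\,2^jy>1}4^{-j}\le\frac43y^2$. Apply this with $y=2|W_ig|/\varepsilon$, take expectations, and sum over $i$. This gives the first of the following bounds, and Chebyshev's inequality gives the second:
$$\sum_{j\in\mathbb Z}4^{-j}\Phi_j\le\frac{16R}{3\varepsilon^2},\qquad \Phi_j\le\frac{4^{j+1}R}{\varepsilon^2}.\tag{2}$$

Let $B_j=\{z:\nu(z)\le2\Phi_j\}$. This set is symmetric, and $\Pr(2^jg\in B_j)\ge1/2$ by Markov's inequality. If $z\in B_j+B_j$, then $|W_iz|\le\varepsilon$ for all but at most $4\Phi_j$ rows.

Let $j_+=\lceil\frac12\log d\rceil$, and let $j_-$ be the largest integer with $16\cdot4^{j_-}\rho\le1$. Then $4\Phi_{j_-}<1$ by (2), and the number of scales is $J=j_+-j_-+1=O(\rho)$.

**Steering.** Fix a word $y\in\Sigma^J$, and index its letters in reading order by $j=j_+,j_+-1,\dots,j_-$. Put
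$$r_{j_++1}^2=d,\qquad r_j^2=16\Phi_j\quad(j\le j_+).$$
We construct finite sets $O_j$ such that, from any initial state in $[-1,1]^d$, perturbations of size at most $\varepsilon$ can bring the state after letter $y_j$ within Euclidean distance $r_j$ of $O_j$. Initially this holds with $O_{j_++1}=\{0\}$.

Given $O_{j+1}$, use Lemma 13 to cover the ball of radius $r_{j+1}$ around each of its points by translates $z+B_j+B_j$. Let $O_j$ consist of the points $\sigma(Wz+u_{y_j})$ for all the resulting centers $z$. Then
$$|O_j|\le2\exp\!\Big(\frac{r_{j+1}^2}{2\cdot4^j}\Big)\,|O_{j+1}|.\tag{3}$$

The current state $h$ lies in one of these translates, say with center $z$. Choose $\xi_i=-W_i(h-z)$ whenever this has absolute value at most $\varepsilon$, and choose $\xi_i=0$ otherwise. The next state agrees with $\sigma(Wz+u_{y_j})$ outside at most $4\Phi_j$ coordinates. Each remaining coordinate differs by at most $2$, so the squared distance is at most $r_j^2$, as required.

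At the last step, $4\Phi_{j_-}<1$, so the state belongs to $O_{j_-}$. The first exponent in (3) is at most $1/2$, and each later one equals $32\cdot4^{-(j+1)}\Phi_{j+1}$. By (2),
$$|O_{j_-}|\le2^{J+1}\exp(171R/\varepsilon^2).$$
Let $\mathcal O$ be the union of these final sets over all $y\in\Sigma^J$, together with $\sigma(u_\$)$. Then $|\mathcal O|=2^{O(\rho)}$.

**The automaton.** Its states are pairs $(h,y)$ with $h\in\mathcal O$ and $|y|<J$. It starts at $\sigma(u_\$)$ with the empty word, and appends each input letter to $y$. When $y$ reaches length $J$, it replaces $h$ by the endpoint of a fixed steered run from $h$ on $y$, and empties $y$. A pair $(h,y)$ accepts if the unperturbed continuation from $h$ on $y$ has positive output.

There are $2^{O(\rho)}$ states. On any word, the steered blocks followed by this final continuation form an $\varepsilon$-run with the same verdict as the automaton. ∎

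### B.3 Proof of Proposition 6

**Covering the reachable set.** Let $A$ be the set of all preactivations $a_t$ occurring in clean runs. Let $M(D)$ be the least number of sets of Euclidean diameter at most $D$ that cover $A$. Since $\|a_t\|_2\le\sqrt{\bar R(d+1)}+\varepsilon/8$, we have $M(D)=1$ for $D\ge3\sqrt{\bar R(d+1)}$.

Let $D\ge\varepsilon$, and let $E$ have diameter at most $D$. Then $\sigma(E)$ lies in a ball of radius $D$. Apply Lemma 13 with
$$\tau=\frac{D}{16\sqrt{2\bar R}},\qquad B=\{z:\|Wz\|_2^2\le2\tau^2\bar R\}.$$
Its hypothesis follows from Markov's inequality. The set $W(B+B)$ has diameter at most $D/4$, so $W\sigma(E)$ is covered by $2e^{256\bar R}$ sets of that diameter. Adding a fixed input vector and an arbitrary clean perturbation raises the diameter to at most $D/4+\varepsilon/4\le D/2$.

Every point of $A$ either arises in this way from an earlier point of $A$, or lies within $\varepsilon/8$ of $u_\$$. Therefore
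$$M(D/2)\le1+2|\Sigma|e^{256\bar R}M(D)\le3|\Sigma|e^{256\bar R}M(D).$$
Iterating over $O(\log(2d\bar R/\varepsilon))$ dyadic scales gives
$$M:=M(\varepsilon/2)\le(2d\bar R/\varepsilon)^{C\bar R}.$$

**Erasing loops.** Partition $A$ into $M$ cells of diameter at most $\varepsilon/2$. Given a clean run on $x_1\cdots x_n$, let the *type* of time $t$ consist of the cell of $a_t$ and the state of $\mathcal A$ after $t$ letters.

Let $t_0$ be the last time with the type of time $0$. While $t_i<n$, let $t_{i+1}$ be the last time with the type of $t_i+1$. These times increase and have distinct types, so the sequence reaches $t_p=n$ with $p<qM$.

Set $w'=x_{t_0+1}\cdots x_{t_{p-1}+1}$. By induction, its first $i$ letters lead $\mathcal A$ to the state it had at time $t_i$. Run the network on $w'$ with perturbations
$$\xi'_0=\xi_0+a_{t_0}-a_0,\qquad \xi'_{i+1}=\xi_{t_i+1}+a_{t_{i+1}}-a_{t_i+1}.$$
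Each has Euclidean norm at most $\varepsilon/8+\varepsilon/2$, so this is an $\varepsilon$-run. Its preactivations are $a_{t_0},\dots,a_{t_p}$, so it ends at $h_n$. ∎

### B.4 Proofs of Theorems 5 and 7 and Corollary 10

*Proof of Theorem 7.* The upper bound is Proposition 8, applied to a smallest consistent automaton. For the lower bound, let $N$ fit $f$. The automaton of Proposition 9 is consistent with $f$, so $\log q(f)\le C(1+\mathcal R(N)/\varepsilon^2)$. Since $\mathcal R(N)>\varepsilon^2$ by Lemma 12, the claim follows. ∎

*Proof of Theorem 5.*

**1 ⇒ 2.** Proposition 8 gives $\mathcal R(N_n)=O(\log2q)$ for all $n$.

**2 ⇒ 1.** By Proposition 9, for every $n$ some automaton of uniformly bounded size agrees with $L$ up to length $n$. There are finitely many such automata. One of them works for infinitely many $n$, and hence recognizes $L$.

**1 ⇒ 3.** By Lemma 12, we may delete neurons whose parameters all vanish and assume that $N_n$ has width $d\le(2q)^{O(1/\varepsilon^2)}$. This does not change the possible outputs of clean runs. Apply Proposition 6 with the minimal automaton of $L$. Its length bound is at most $n_0=(2q)^{C\varepsilon^{-2}\log2q}$.

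Let $n\ge n_0$. The output of a clean run on any word $w$ equals the output of an $\varepsilon$-run on a training word with the same label. It therefore has the correct sign, with margin at least $1$.

**3 ⇒ 1.** Take a network of width $d$ that is correct in all clean runs. Apply Proposition 9 with $\varepsilon'=\varepsilon/(8\sqrt d)$. Every $\varepsilon'$-run is clean, so the resulting automaton recognizes $L$.

Finally, for regular $L$, the automaton extracted from $N_n$ has at most $Q=(2q)^{O(1/\varepsilon^2)}$ states and agrees with $L$ up to length $n$. If it disagreed anywhere, the product automaton would give a disagreement at length below $qQ$. Thus $n\ge qQ$ suffices. ∎

*Proof of Corollary 10.* The extracted automaton is consistent with the sample and has at most $Q=(2q)^{O(1/\varepsilon^2)}$ states. There are $2^{O(Q\log 2Q)}$ such automata. One with error greater than $\alpha$ is consistent with $m$ independent examples with probability at most $e^{-\alpha m}$. A union bound finishes the proof. ∎

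## Appendix C: Proof of Proposition 8

**Proof Outline.** We first express the automaton as a recursion on a stream, with a window of length $O(\log 2q)$. We evaluate this recursion in real time using registers, and implement each register by neurons. We then replicate the neurons so that all tables together have constant cost.

### C.1 Writing the State into a Stream

Let $s_t$ be the automaton's state after $t$ letters, encoded in $b=\lceil\log2q\rceil$ bits. Define a stream over $\Gamma=\{\$\}\cup(\Sigma\times\{0,1\}^3)$ by $z_0=\$$ and, for $kb<t\le(k+1)b$,
$$z_t=\big(x_t,\ \mathbf 1[s_t\text{ accepts}],\ \mathbf 1[b\mid t],\ \text{bit }t-kb\text{ of }s_{kb}\big).$$
Let $K=2^J$ be the least power of two with $K\ge2b$.

For $t\ge1$, the symbol $z_t$ is determined by $x_t$ and the window $z_{t-1},\dots,z_{\max(0,t-K)}$. Indeed, if the window contains $\$$, it contains the whole preceding input. Otherwise, it contains the last completed block of $b$ symbols, located by the third component. This block gives the state at its beginning. The window also gives all subsequent letters and $t\bmod b$, which together with $x_t$ determine $z_t$.

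Represent this rule by a tree that reads the window backwards, stopping at $\$$ or after $K$ symbols. Each leaf is labeled by a map $\Sigma\to\Gamma$, chosen arbitrarily for windows that never occur. For a node $y$ and $s\ge0$, let $\operatorname{val}(y,s)$ be the label reached from $y$ by reading $z_s,z_{s-1},\dots$. Then
$$z_t=\operatorname{val}(\text{root},t-1)(x_t).$$

### C.2 Evaluating the Tree in Real Time

A *register* holds a value from a finite set. At time $t$, it is updated by a decision tree that may query $x_t$ and the values of registers at time $t-1$. Put $\delta_j=2^j-j$ for $j\ge1$, so that $\delta_j\ge2^{j-1}$. We use the following registers.

| Register | Indices | Value at time $t$ | Required for |
|---|---|---|---|
| $Z_i$ | $0\le i\le K$ | $z_{t-i}$ | $t\ge i$ |
| $Y_{j,i}$ | $1\le j<J$, $\ \delta_j\le i\le\delta_{j+1}$ | $z_{t-i}$ | $t\ge i$ |
| $T_y$ | $y$ an inner node of depth $2^j$, $\ 1\le j<J$ | $\operatorname{val}(y,t-1-\delta_j)$ | $t\ge\delta_j+1$ |

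At earlier times, a register may contain anything. The registers $Y_{j,i}$, and the registers $T_y$ with $y$ of depth $2^j$, form *level $j$*. The update rules are as follows.

- For $i\ge1$, both $Z_i$ and $Y_{j,i}$ copy $Z_{i-1}$. The copy $Y_{j,i}$ will be implemented with higher accuracy.
- The register $T_y$ queries the $2^j$ registers $Y_{j,\delta_j},\dots,Y_{j,\delta_{j+1}}$ in order, following the tree from $y$. If it reaches a leaf, it stops and returns the label. Otherwise, it reaches an inner node $y'$ of depth $2^{j+1}$ and returns the value of $T_{y'}$.
- The register $Z_0$ queries $x_t$ and returns $\$$ if $x_t=\$$. Otherwise, it follows the tree from the root by querying $Z_0$ and then $Z_1$, stopping at a leaf. If it reaches an inner node $y$ of depth $2$, it queries $T_y$. It applies the resulting map to $x_t$.

We check the table by induction on $t$. At a required time, $T_y$ reads $z_{t-1-\delta_j},z_{t-2-\delta_j},\dots$ and stops at $z_0$ at the latest. If it queries $T_{y'}$, then $z_{t-1-\delta_{j+1}}\ne\$$, so $t-1\ge\delta_{j+1}+1$. Hence $T_{y'}$ holds $\operatorname{val}(y',t-2-\delta_{j+1})$, which is the correct continuation. The same argument applies to $Z_0$, using $\delta_1=1$, and the copies are immediate.

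In particular, a required update only queries registers whose values are already required.

### C.3 Implementing Registers

Give each register one neuron per leaf of its decision tree. Every such tree has $n\ge3$ leaves. The *codeword* of leaf $\omega$ is $2e_\omega-\mathbf 1\in\{-1,1\}^n$. A register holds a value *with accuracy $\eta$* if its neurons are within $\eta$, in $\ell_\infty$, of the codeword of a leaf returning that value.

Any function $\phi$ from leaves to $[0,1]$ is a linear function of the codeword. To see this, take
$$\alpha_\omega=\tfrac12\Big(\phi(\omega)-\tfrac1{n-2}\sum_{\omega'}\phi(\omega')\Big).\tag{4}$$
Then $\alpha^\top(2e_\omega-\mathbf 1)=\phi(\omega)$ and $\|\alpha\|_1\le2n$. We treat $x_t$ as an exact one-hot source with $n=|\Sigma|+1$. Functions of it satisfy the same bound and are supplied by the input vectors.

**Lemma 14.** *For a register, let $\Lambda$ be the maximum, over paths in its decision tree, of $3\prod_i(3n_i)$, where the $n_i$ are the sizes of the queried sources. For every $\eta\in(0,1]$, there are incoming weights, of $\ell_1$-norm at most $4\Lambda/\eta$ per neuron, with the following property. If the sources on the path actually taken have accuracy $1/(2\Lambda)$, then after any perturbation of size at most $1$ the register holds its new value with accuracy $\eta$. All other source neurons may have arbitrary values in $[-1,1]$.*

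*Proof.* Suppose the path to leaf $\omega$ makes $p$ queries and requires the answers $\gamma_1,\dots,\gamma_p$. Use (4) to choose a functional $\phi_0$ equal to $1$ on all codewords of the first source. Also choose functionals $\phi_i$ equal to $0$ on codewords of source $i$ with value $\gamma_i$, and equal to $1$ on its other codewords. Define
$$S_\omega=\phi_0-\sum_{i=1}^p\beta_i\phi_i,\qquad \beta_i=2+\sum_{k>i}2n_k\beta_k.$$
Since $\beta_i=2\prod_{k>i}(1+2n_k)$, the coefficients of $S_\omega$ have $\ell_1$-norm at most $\Lambda$.

First suppose the sources on the path taken are exact codewords. If this path ends at $\omega$, then $S_\omega=1$. Otherwise, let $i$ be the query at which it leaves the path to $\omega$. Then $\phi_1=\dots=\phi_{i-1}=0$ and $\phi_i=1$, while $|\phi_k|\le2n_k$ for $k>i$. Hence
$$S_\omega\le1-\beta_i+\sum_{k>i}2n_k\beta_k=-1.$$
Inaccuracy in the sources changes $S_\omega$ by at most $1/2$. Give neuron $\omega$ the input $4S_\omega/\eta$. After perturbation, it has the correct sign and magnitude at least $1/\eta$. The tail condition on $\sigma$ gives accuracy $\eta$. ∎

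The output reads $Z_0$. By (4), a functional of $\ell_1$-norm $O(1)$ equals $2$ on accepting codewords and $-2$ on the others, where $\$$ has the label of the empty word. Sufficiently small constant accuracy for $Z_0$ makes the output error at most $1$.

Assign each register the accuracy needed by those that read it, and apply Lemma 14. This is not circular, because $\Lambda$ depends only on the decision trees. By induction on time, the network fits the language and its output lies in $[-3,3]$.

Every $Z_i$ and $Y_{j,i}$ has constant size and constant $\Lambda$. The registers $Z_i$ are read only by such registers and by the output, so they need only constant accuracy. Thus the squared weights entering each $Z_i$ sum to $O(1)$.

At level $j$, the number of registers, their sizes, their values of $\Lambda$, and their inverse accuracies are all $2^{O(2^j)}$. For $\Lambda$, this holds because a path queries at most $2^j$ sources of constant size and one source of size $2^{O(2^j)}$. Hence, for some constant integer $H$, the squared weights entering level $j$ sum to at most $(H/2)^{2^j}$.

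### C.4 Bounding the Cost

Replicate each neuron of $Z_i$, of $T_y$ at level $j$, and of $Y_{j,i}$ respectively
$$H^{8i},\qquad H^{2\cdot2^j},\qquad H^{3\cdot2^j}$$
times, and let every connection read the average of the source copies. Averaging preserves accuracy and the range $[-1,1]$. The correctness proof therefore still applies, even when the copies receive different perturbations.

By (1), the weights entering each $Z_i$ still cost $O(1)$. Input and output weights involve only $Z_0$, which is not replicated.

For a connection entering level $j$, the ratio of target copies to source copies is at most $H^{8-2^j}$. Indeed, $T_y$ reads populations of size at least $H^{3\cdot2^j}$, and $Y_{j,i}$ reads populations of size $H^{8(i-1)}\ge H^{4\cdot2^j-8}$. The total cost is therefore at most
$$O(K)+H^8\sum_{j\ge1}2^{-2^j}=O(\log2q).$$
The width is $2^{O(K)}=(2q)^{O(1)}$. ∎

## Appendix D: Proof of Theorem 11

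**Proof Outline.** Let $b=\lceil\log2q\rceil$. We add $b$ analog clocks with coprime periods larger than $2^b$ to the network of Proposition 8. A trigger changes the output when all clocks complete a common cycle. A checking circuit ensures that perturbations cannot make the trigger fire early.

**Clock positions.** For $i\le b$, let $p_i$ be the least power of the $i$-th prime that exceeds $2^b$. The $i$-th prime is at most $2^i$, so $p_i\le4^b$. Also, $P=\prod_ip_i>2^{b^2}$.

For $k\in\mathbb Z/p_i\mathbb Z$, let $Q_{i,k}$ be the open axis-parallel square of half-side $\theta=4^{-b}$ centered at $(\cos(2\pi k/p_i),\sin(2\pi k/p_i))$. For fixed $i$, distinct centers are at Euclidean distance at least $4/p_i$, so the squares are disjoint.

**Gates.** Call a neuron *active* if its output exceeds $-1$. A monotone threshold gate with nonnegative integer weights $w_k$ and integer threshold $m$ receives the input
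$$4\Big(\sum_kw_k\frac{1+h_k}{2}-m\Big)+2.$$
In an $\varepsilon$-run, it can be active only if its active inputs have total weight at least $m$. It equals $1$ if its inputs equal to $1$ have total weight at least $m$.

For a side of a square, let $\phi$ be the affine function that vanishes on that side and equals $\theta$ at the center. A neuron with input $4\phi/\theta-2$ is active only if $\phi>0$, and equals $1$ at the center. The conjunction of four such neurons tests membership in the square in the same sense.

**The checking circuit.** Let $\zeta_i(t)\in\mathbb R^2$ be the state of clock $i$. We use six stages:

1. Test the sides of each square.
2. Test membership in each square.
3. Copy the membership tests, delaying them by one step.
4. For each $i,k$, conjoin the delayed test for $Q_{i,k}$ with the undelayed test for $Q_{i,k+1}$.
5. For each $i$, take the disjunction over $k$, and separately copy the result for $k=0$.
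6. Conjoin each of these two results over $i$, giving OK and ZERO.

Provided its constants are supplied correctly, OK can be active at time $t+6$ only if every clock moves from one square to the next between times $t$ and $t+1$. ZERO can be active only if every clock moves from square $0$ to square $1$. Each equals $1$ when the corresponding moves occur between exact centers.

The circuit's size and sum of squared weights are $2^{O(b)}$. Choose a power of two $M=2^{O(b)}$ exceeding that sum, and set $2^\kappa=M^6$. Replicate stage $\ell$ exactly $M^{6-\ell}$ times. The clocks and the source of constants will have $2^\kappa$ copies, so the circuit costs at most $1$ by (1). From now on, the state of a replicated neuron means the average of its copies.

**Constants and clocks.** Let a neuron $c_0$ receive input $2$ at every time. For $1\le i\le\kappa+1$, give $c_i$ exactly $2^i$ copies, each reading $c_{i-1}$ with weight $2$. In every $\varepsilon$-run, $c_i(t)=1$ for $t\ge i$. In the exact run, $c_i(t)=0$ for $t<i$. This chain costs $O(b)$. The circuit takes its constants from $c_\kappa$, so the statements about OK and ZERO hold from time $\kappa+6$ on.

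Each clock has two neurons, with $2^\kappa$ copies each, and receives the input
$$\operatorname{Rot}(2\pi/p_i)\,\zeta_i(t)+\big(c_\kappa(t)-c_{\kappa+1}(t),\,0\big),$$
where $\operatorname{Rot}$ is the planar rotation matrix. This costs $O(1)$ per clock. In the exact run, $\zeta_i(\kappa+1+k)$ is the center of $Q_{i,k}$ for all $k\ge0$, because hard tanh is the identity on $[-1,1]$.

**The trigger.** The remaining neurons are not replicated. They take their constants from the input vectors and are set to $-1$ at time $0$ by $u_\$$. A chain of $\kappa+6$ copy gates starting from $c_0$ gives a neuron READY that equals $-1$ before time $\kappa+6$ and $1$ from then on. Add the gates
$$\begin{aligned}
\mathrm{LATCH}(t+1)&=\mathrm{READY}(t)\wedge\mathrm{OK}(t)\wedge\big(\mathrm{ZERO}(t)\vee\mathrm{LATCH}(t)\big),\\
\mathrm{FIRE}(t+1)&=\mathrm{LATCH}(t)\wedge\mathrm{ZERO}(t).
\end{aligned}$$
The first is a threshold gate with weights $2,2,1,1$ and threshold $5$. These neurons cost $O(b)$ in total.

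Suppose FIRE is active at time $t+1$ in an $\varepsilon$-run. Then ZERO is active at time $t$. Tracing LATCH backwards gives a time $t'$, with $\kappa+6\le t'<t$, such that ZERO is active at $t'$ and OK is active at $t',\dots,t-1$. Since the squares of each clock are disjoint, every clock advances one square per step from square $0$ back to square $0$ in $t-t'$ steps. Thus $P$ divides $t-t'$. It follows that FIRE equals $-1$ up to time $P$ in every $\varepsilon$-run.

In the exact run, OK equals $1$ from time $\kappa+7$ on, and ZERO equals $1$ at times $\kappa+7$ and $\kappa+7+P$. Hence FIRE equals $1$ at time $t^*=\kappa+8+P$.

**The output.** Choose a word $w^*$ of length $t^*$, with label $y^*\in\{-1,1\}$. Place these neurons beside the network of Proposition 8, and add $-2y^*(c_0+\mathrm{FIRE})$ to its output. The added term vanishes in every $\varepsilon$-run on words of length at most $P$, and $P>(2q)^{\log2q}$. In the exact run on $w^*$, the product of label and output is at most $3-4<0$. The total cost is $O(b)$ and the width is $2^{O(b)}$. ∎
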